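# Learnable interactions in particle systems trained through diffusion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Particles that sense one another's chemical trails can acquire non-reciprocal interactions by being dragged along suitable paths, as proposed by Mandal *et al.* Here we optimize over all paths and ask which time-averaged interactions can be taught at all. We use the original linear learning rule in an unbounded plane. All signals have the same emission, diffusion and decay, and particles may overlap during training. In natural units, the exposure $C_{ij}$ of particle $i$ to signal $j$ lies between $0$ and a maximum $L$, which grows logarithmically with the range of the signal. We determine the strongest one-way bond exactly and find that it never exceeds $2\ln 2$. Every bond obeys $|\sqrt{C_{12}}-\sqrt{C_{21}}|\le A$ with a universal constant $A$, so strong bonds are nearly reciprocal. No other dimension has such a law. We find the largest asymmetry at every bond strength up to universal factors. For $L\ge1$ it peaks at order $\sqrt L$, and a Brownian trainer reaches this order at large $L$. For a fixed number $N$ of particles, the learnable matrices divided by $L$ converge as $L\to\infty$ to the polytope of random partitions. For $L\ge1$, every pattern of asymmetries can be taught at amplitude of order $\sqrt{L/N}$, and this order is optimal.

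---

A material can be given a function by training it instead of designing it [1,2]. When the function is a motion, training generally has to produce couplings that violate reciprocity [3–5]. Mandal *et al.* [6] proposed a way to obtain such couplings without a computer, inspired by oil droplets that chase each other [7]. Each particle emits a chemical and becomes attracted to the chemicals it encounters. If one particle is dragged behind another, it samples the leader's wake while the leader receives little in return, and the pair learns a directed bond.

Reference [6] identifies delay and irreversible examples as the ingredients of this process and demonstrates it on selected motions. It leaves open how far the process can be pushed. A trainer is free to use stops, jumps and structure on many time scales, and one might expect a sufficiently elaborate routine to write any interaction matrix. Limits on what can be learned are known for passive networks, where reciprocity is built in [8]. Thermodynamic forces are known to bound the asymmetry of correlations [9]. Neither constraint applies to a trainer with unlimited driving.

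In this article we ask which interactions can be taught when every training motion is allowed. We find that planar diffusion imposes an approximate reciprocity of its own, and we determine its size.

*Training through a diffusing field.*—Particle $i$ is moved along a path $\mathbf r_i(t)$ in the plane. It emits its own chemical at total rate $q$, spread over a disc of radius $\ell$ with uniform probability density $\chi_\ell$. The fields $c_i$ and the mobilities $\omega_{ij}$ obey [6]

$$
\partial_t c_i=q\,\chi_\ell(\mathbf r-\mathbf r_i(t))-\lambda c_i+D\nabla^2c_i,
\qquad
\dot\omega_{ij}=\alpha\,[c_j(\mathbf r_i(t),t)-c_0]-\omega_{ij}/\tau_0 .
\tag{1}
$$

The positive constants $q,\ell,\lambda,D$ are the same for all species. For a session of duration $T$ that starts in a clean medium, define the *exposures*

$$
C_{ij}=\frac{4\pi D}{qT}\int_0^T c_j(\mathbf r_i(t),t)\,dt,\qquad i\ne j .
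\tag{2}
$$

Over a long session the mean mobility is $\bar\omega_{ij}=\alpha\tau_0\,(qC_{ij}/4\pi D-c_0)$, so the exposures determine what is learned.

The *learnable set* $\mathcal W_N$ is the closure of the set of matrices (2), over all $T$ and all bounded measurable paths of $N$ particles. Jumps and overlaps are allowed, so every upper bound below also holds for smoothly moving hard particles. The set $\mathcal W_N$ is convex. The largest exposure, denoted $L$, is obtained by keeping two particles at rest on top of each other. It satisfies

$$
L=\ln\!\big(1+4D/\lambda\ell^2\big)+O(1).
$$

Thus $L$ counts the time scales between diffusion across a source and decay. The symbols $O$, $\lesssim$ and $\asymp$ hide only universal constants, unless a subscript says otherwise. All proofs are in Methods.

*One-way bonds.*—We begin with the extreme case in which particle 2 receives nothing from particle 1. Consider a hopping convoy. Both particles rest for a time $\theta$ at widely separated stations. Then particle 2 jumps to a fresh station and particle 1 takes its place. No protocol does better.

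**Result 1.** *The largest $C_{12}$ in $\mathcal W_2$ with $C_{21}=0$ is*

$$
C_*=\sup_{\theta>0}\frac1\theta\int_0^\theta\!\!\int_0^\theta e^{-\lambda(a+b)}\Big(1-e^{-\ell^2/4D(a+b)}\Big)\frac{4D}{\ell^2}\,da\,db\ \le\ 2\ln2 .
\tag{3}
$$

*Moreover, $C_*\to2\ln2$ as $L\to\infty$.*

The ring simulations of Ref. [6] use $D=0.5$, $\lambda=0.1$ and $\ell=0.5$, which give $L\approx4.3$. At those parameters a one-way bond has less than a third of the strength available to a reciprocal one.

Weak interactions are unconstrained. All pairs can be covered by $N$ matchings, so $2N$ sessions of hopping convoys can teach any matrix with entries in $[0,C_*/2N]$.

*A square-root law.*—We now allow some exposure in the reverse direction. Let $\Delta(\bar C)$ be the largest value of $|C_{12}-C_{21}|$ in $\mathcal W_2$ at given strength $\bar C=(C_{12}+C_{21})/2$. By convexity and symmetry, this function determines $\mathcal W_2$.

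**Result 2.** *There is a universal constant $A$ such that every learnable matrix satisfies*

$$
\big|\sqrt{C_{ij}}-\sqrt{C_{ji}}\big|\le A .
\tag{4}
$$

*For all parameter values and all $0\le\bar C\le L$,*

$$
\Delta(\bar C)\asymp\min\big(V,\sqrt V\big),\qquad V=\bar C\,(L-\bar C)/L .
\tag{5}
$$

Here $V$ is the variance of the number of heads in $L$ tosses of a coin with mean count $\bar C$. The two directions of a bond can therefore differ by about as much as two runs of such a coin.

To see why, pick a random point on the two world lines and try to guess its owner as its position in space-time is revealed with increasing resolution. A scale contributes to the asymmetry only if resolving it changes the odds. In the plane every scale can add equally to the strength, but all scales share a single bit of information about the owner.

For $c_0=0$, Eq. (4) bounds the relative asymmetry used in Ref. [6] by $A/\sqrt{\bar C}$. It also restricts run-and-chase couplings, $\bar\omega_{12}>0>\bar\omega_{21}$. These require $C_{21}<C_0<C_{12}$, where $C_0=4\pi Dc_0/q$, and so both exposures must lie within $2A\sqrt{C_0}+A^2$ of the threshold.

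The effect is specific to the plane. In every other dimension, the hopping convoy teaches a one-way bond whose strength is a fixed fraction of the maximal exposure (Methods).

The closest earlier results that we know of come from harmonic analysis. Antisymmetric singular integrals are bounded in mean square by the Wolff energy of the underlying measure [10,11], and their norms grow as the square root of the number of scales on Cantor sets [12]. Estimates of this type lead to an asymmetry of order at most $\sqrt L$. They involve the self-energy of the measure, whereas Eq. (4) involves only the mutual exposures and does not depend on $L$. The zero of Eq. (5) at saturation needs a further cancellation.

*A Brownian trainer.*—For a straight convoy of point sources, the wake computed in Ref. [6] gives $|C_{12}-C_{21}|\le4\sinh(y)K_0(y)$. Here $y=va/2D$, with speed $v$ and separation $a$, and $K_0$ is the modified Bessel function. This bound never much exceeds 2, so a faster convoy cannot reach the asymmetry $\sqrt L$ promised by Eq. (5).

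A rough motion can. Move particle 2 along a prepared Brownian path. At each instant its past and its future differ in how closely they surround its present position, and these differences accumulate over scales like a random walk. Place particle 1 next to it only at those instants when the past is the closer of the two. The leader's motion is statistically reversible, and the arrow of time lies entirely in the follower's attendance. Brownian paths have been used in a related way to disprove an endpoint estimate for the planar Schrödinger equation [13].

Such a protocol needs high speeds, and the return on speed is small.

**Result 3.** *Restrict both particles to speeds at most $v$, and let $\mathrm{Pe}=v/\sqrt{D\lambda}$. If $L$ and $\mathrm{Pe}$ exceed a universal constant, the supremum of $|C_{12}-C_{21}|$ over long-time averages is*

$$
\asymp\sqrt{\min(L,\ln\mathrm{Pe})}.
\tag{6}
$$

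*Learnable networks.*—Finally we turn to $N$ particles. Let $P_N$ be the set of matrices whose $(i,j)$ entry is the probability that $i$ and $j$ share a block in some random partition of $\{1,\dots,N\}$. This is the clique partitioning polytope [14]. A trainer obtains every point of $LP_N$ by alternating between static clusters. To leading order, moving the particles adds nothing.

**Result 4.** *We have $LP_N\subset\mathcal W_N$. For $L\ge2$, every $C\in\mathcal W_N$ lies within $O_N(\sqrt{L\ln L})$ of $LP_N$ in each entry.*

Strong bonds are therefore transitive as well as reciprocal. For example, $C_{12}+C_{23}-C_{13}\le L+o(L)$. Maximizing a linear figure of merit over $P_N$ is the correlation clustering problem, which is NP-hard [15].

Non-reciprocity appears in the corrections to this polytope. Define the *capacity* $\varepsilon_N$ as the largest $\varepsilon$ such that every antisymmetric matrix with entries in $[-\varepsilon,\varepsilon]$ equals $C-C^{\mathsf T}$ for some $C\in\mathcal W_N$.

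**Result 5.** *Uniformly in $N\ge2$ and $L\ge1$,*

$$
\varepsilon_N\asymp\sqrt{L/N}.
\tag{7}
$$

Training one pair at a time, even with disjoint pairs in parallel, gives only order $\sqrt L/N$. The optimal order is reached by training teams against teams, with each team sharing one position. The same factor $N^{-1/2}$ governs the margin with which a population of voters can realize an arbitrary tournament [16].

*Conclusions.*—Delay and irreversibility make directed bonds possible, but in the plane they buy only the square root of what proximity buys in strength. The resulting limits hold for every training motion, however fast or elaborate. Escaping them requires a change in the model, such as a third dimension, a nonlinear learning rule, or signals with different transport properties.

Our results concern the learned mobilities and do not address the stability of the motion during retrieval. Only Result 1 has a sharp constant. The others describe scaling, and since $L$ is a logarithm, we do not expect the Brownian trainer to be a practical protocol.

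## Materials and Methods

### Kernel and conventions

We use units in which $\ell=4D=1$. Let $\mu_i$ be the measure on space-time that puts mass $dt$ at $(\mathbf r_i(t),t)$ for $0\le t\le T$, and let $m=\sum_i\mu_i$. A time slab of duration $h$ has $\mu_i$-mass at most $h$. Solving Eq. (1) gives

$$
TC_{ij}=\iint G(z-z')\,d\mu_i(z)\,d\mu_j(z'),\qquad
G(x,s)=\frac{e^{-\lambda s}}{s}\,\mathbb E\,e^{-|x-Y|^2/s},
$$

where $Y$ is uniform on the unit disc and $G=0$ for $s\le0$. We have

$$
G(x,s)\le G(0,s)=e^{-\lambda s}(1-e^{-1/s})\le\min(1,1/s),\qquad L=\int_0^\infty G(0,s)\,ds\le1/\lambda .
$$

Sessions can be run one after another at distant places, and their cross terms vanish as the distance grows. Hence $\mathcal W_N$ is convex and its points are limits of long-time averages. It also contains the expected exposure matrix of any random protocol.

We often replace $G$ by

$$
\tilde G(x,s)=k(s)\,e^{-|x|^2/s}\,\mathbf 1_{s>0},\qquad k(s)=e^{-\lambda s}/(1+s),
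$$

and write $\tilde C$ for the corresponding exposures. If $\hat\chi$ is the characteristic function of $-Y$, then

$$
G-\tilde G=\frac{e^{-\lambda s}}{4\pi}\int e^{i\xi\cdot x}\Big[\hat\chi(\xi)-\frac{s}{1+s}\Big]e^{-s|\xi|^2/4}\,d\xi .
$$

For $s\le1$, the integrand has $L^1$ norm $O(s^{-1/2})$ by Cauchy–Schwarz and Plancherel. For $s\ge1$ its norm is $O(s^{-3/2})$, because $|\hat\chi-1|\le2|\xi|$. Integrating over $s$, we obtain, for any matrix $X$ with zero diagonal and operator norm $\|X\|$,

$$
|C_{ij}-\tilde C_{ij}|\lesssim1,\qquad
\Big|\sum_{i,j}X_{ij}(C_{ij}-\tilde C_{ij})\Big|\lesssim N\|X\|,\qquad
L=\int_0^\infty k+O(1).
\tag{8}
$$

The first bound uses only that $|Y|\le2$ and that $Y$ has density at most $1/\pi$.

### Space-time cells

A cell of generation $p\in\mathbb Z$ is a half-open box of sides $2^p\times2^p\times4^p$, the last side being time. We use nested random grids in which each generation is uniformly shifted, as in Ref. [17]. Two points that differ by $(x,s)$ fall in different cells of generation $p$ with probability at most

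$$
2|x|\,2^{-p}+|s|\,4^{-p}.
\tag{9}
$$

We next split $\tilde G$ among the cells. For $z=(x,s)$, put $\|z\|=\max(|x_1|,|x_2|,|s|^{1/2})$ and $z_p=(2^{-p}x,4^{-p}s)$. Choose a smooth $\psi\ge0$, supported in $1/8\le\|z\|\le1/2$, with $\sum_p\psi(z_p)=1$ for $z\ne0$. Choose a smooth $\varphi$ that is positive inside the unit cube and zero outside. Its autocorrelation $\varphi^{(2)}$ is positive for $\|z\|<1$.

For a cell $R$ of generation $p$, let $\varphi_R$ be $\varphi$ rescaled to $R$, and set

$$
F_R(z,z')=\varphi_R(z)\,\varphi_R(z')\,\tilde G(z-z')\,\big(\psi/\varphi^{(2)}\big)\big((z-z')_p\big)\ \ge0 .
$$

The average of $\sum_R\varphi_R(z)\varphi_R(z')$ over the shift of generation $p$ is $\varphi^{(2)}((z-z')_p)$. Therefore

$$
\tilde G(z-z')=\mathbb E\sum_{p}\sum_{R}F_R(z,z').
\tag{10}
$$

After $R$ is rescaled to the unit cube, $F_R$ and its derivatives of any fixed order are

$$
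O(w_p4^{-p}),\qquad w_p=\min(4^p,1,4^{-p}/\lambda),\qquad \sum_pw_p^2\lesssim1+L .
\tag{11}
$$

Indeed, $\tilde G=[sk(s)]\,s^{-1}e^{-|x|^2/s}$. The $j$th derivative of $sk(s)$ is $O_j\big(s^{-j}\min(s,1,1/\lambda s)\big)$, and the minimum is at most $w_p4^p/s$ for $s\le4^p$. Negative powers of $s$ are harmless, because $s^{-j}e^{-|x|^2/s}\mathbf 1_{s>0}$ is smooth away from the origin.

### One-way bonds: proof of Result 1

Let $\Psi(E,F)=\int_0^E\int_0^FG(0,a+b)\,da\,db$, so that $C_*=\sup_\theta\Psi(\theta,\theta)/\theta$. As its stations move apart, the hopping convoy gives $C_{12}\to\Psi(\theta,\theta)/\theta$ and $C_{21}\to0$. The bound $G(0,s)\le1/s$ gives $C_*\le2\ln2$. Letting $\lambda\to0$ and then $\theta\to\infty$ gives the stated limit.

Since $(\partial_E-\partial_F)\Psi=\int_E^FG(0,s)\,ds$, the function $\Psi$ is largest at $E=F$ when $E+F$ is fixed. Hence $\Psi(E,F)\le C_*(E+F)/2$.

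Now take any protocol, and fix $p$ and $\delta>0$. By Eq. (9), there is a grid for which pairs in different cells of generation $p$ contribute at most $\eta_p$ to $C_{12}$. Here $\eta_p$ does not depend on the protocol, and $\eta_p\to0$ as $p\to\infty$.

In each cell $R$, choose by continuity a time $t_R$ at which the $\mu_1$-mass before $t_R$ equals the $\mu_2$-mass after $t_R$. Call this common mass $e_R$, and discard both portions. Since $G\le1$, this lowers $TC_{12}$ by at most $e_Rm(R)$.

What remains of $\mu_2$ in $R$ precedes what remains of $\mu_1$. Both have time density at most 1, and $G(0,s)$ is decreasing. Their contribution is thus at most $\Psi(\mu_1(R),\mu_2(R))\le C_*m(R)/2$, which sums to $C_*T$.

It remains to bound the cost of discarding. Cells with $e_R<\delta$ cost at most $2\delta T$ in total. If $e_R\ge\delta$, the earlier half of the discarded $\mu_1$ precedes the later half of the discarded $\mu_2$ by at least $\delta$. On such pairs within a cell, $G$ is bounded below by some $g>0$ that is independent of the protocol. Each such cell therefore contributes at least $g\delta^2/4$ to $TC_{21}$, and it costs at most $2\cdot16^p$. Altogether,

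$$
C_{12}\le C_*+\eta_p+2\delta+\frac{8\cdot16^p}{g\delta^2}\,C_{21}.
$$

This inequality passes to the closure. Set $C_{21}=0$, and let $\delta\to0$ and $p\to\infty$. ∎

*Other dimensions.* In dimension $d$, up to normalization, $G(0,s)\asymp_d e^{-\lambda s}(1+s)^{-d/2}$. The convoy gives $C_{21}\to0$ and a limiting $C_{12}$ of at least $\theta G(0,2\theta)$. Take $\theta=1/\lambda$ for $d=1$, and $\theta=\min(1,1/\lambda)$ for $d\ge3$. In both cases $\theta G(0,2\theta)\gtrsim_d\int_0^\infty G(0,s)\,ds$.

### Proof of the square-root law (4)

Let $R$ have generation $p$, and let $Q,Q'$ range over its subcells of generation $p-n$. Define $F_R^{(n)}$ on $Q\times Q'$ to be the infimum of $F_R$ there, and put $F_R^{(-1)}=0$. These functions increase to $F_R$. By Eq. (11), their increments satisfy

$$
0\le f_{R,n}(Q,Q'):=F_R^{(n)}-F_R^{(n-1)}\le M4^{-p}2^{-n}
$$

with a universal $M$. Equation (10) becomes

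$$
T\tilde C_{12}=\mathbb E\sum_{p,R,n}\ \sum_{Q,Q'}f_{R,n}(Q,Q')\,\mu_1(Q)\,\mu_2(Q').
$$

Thus $\sqrt{T\tilde C_{12}}$ is a weighted $L^2$ norm of the array $\sqrt{\mu_1(Q)\mu_2(Q')}$. Likewise, $\sqrt{T\tilde C_{21}}$ is the same norm of the array $\sqrt{\mu_2(Q)\mu_1(Q')}$.

Let $\beta(Q)=\sqrt{\mu_1(Q)\mu_2(Q)}$ be the Hellinger affinity of a cell. Cauchy–Schwarz gives $\sum_Q\beta(Q)\le\beta(R)$, and we have $\beta(R)\le4^p$. Hence

$$
\begin{aligned}
\sum_{Q,Q'}\Big(\sqrt{\mu_1(Q)\mu_2(Q')}-\sqrt{\mu_2(Q)\mu_1(Q')}\Big)^2
&=2\beta(R)^2-2\Big(\sum_Q\beta(Q)\Big)^2\\
&\le4\cdot4^p\Big(\beta(R)-\sum_Q\beta(Q)\Big).
\end{aligned}
$$

Let $B_p$ be the sum of $\beta$ over generation $p$. It is nondecreasing in $p$ and lies in $[0,T]$, so $\sum_p(B_p-B_{p-n})\le nT$. The triangle inequality for the weighted norm now gives

$$
T\Big(\sqrt{\tilde C_{12}}-\sqrt{\tilde C_{21}}\Big)^2\le4M\,\mathbb E\sum_{n\ge0}2^{-n}\sum_p(B_p-B_{p-n})\le8MT .
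$$

Equation (8) transfers the bound to $C$. ∎

### Bonds near saturation

We prove that

$$
(C_{12}-C_{21})^2\lesssim1+L-\bar C,
\tag{12}
$$

using the three-point symmetrization of Melnikov and Verdera [18].

Put $m=\mu_1+\mu_2$ and $H(z)=\int[\tilde G(z-z')-\tilde G(z'-z)]\,dm(z')$. By antisymmetry, $T(\tilde C_{12}-\tilde C_{21})=\int H\,d\mu_1$. Hence $(\tilde C_{12}-\tilde C_{21})^2\le T^{-1}\int H^2dm$.

Expand the square and order the three points $(x_i,t_i)$ in time. Write

$$
a=t_2-t_1,\qquad b=t_3-t_2,\qquad g_{ij}=e^{-|x_i-x_j|^2/|t_i-t_j|},\qquad\gamma_{ij}=1-g_{ij}.
$$

Then $\int H^2dm=2\iiint_{t_1<t_2<t_3}\Gamma\,dm^3$, where

$$
\begin{aligned}
\Gamma={}&k(a)k(a+b)\,g_{12}(g_{13}-g_{23})+k(b)k(a+b)\,g_{23}(g_{13}-g_{12})\\
&+g_{12}g_{23}\big[k(a+b)\big(k(a)+k(b)\big)-k(a)k(b)\big].
\end{aligned}
$$

The last bracket is at most $[(1+a)(1+b)(1+a+b)]^{-1}$, so it contributes $O(T)$. For the other two terms we may assume $a\le b$, by symmetry.

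The second term is at most $k(b)k(a+b)\gamma_{12}$, and $\int_a^\infty k(b)k(a+b)\,db\le k(a)$.

For the first term, recall that $(1-e^{-|x-x'|^2/s})^{1/2}$ is a metric, because the Gaussian is positive definite. Use it with $s=a+b$, and set $\rho=a/(a+b)$ and $y^2=|x_1-x_2|^2/a$. The squared distance from $x_2$ to $x_3$ lies in $[(1-\rho)\gamma_{23},\gamma_{23}]$ by concavity. The squared distance from $x_1$ to $x_2$ is at most $\rho y^2$. The reverse triangle inequality gives

$$
\gamma_{13}\ge(1-\rho)\gamma_{23}-2y\sqrt{\rho\gamma_{23}} .
$$

Since $y^2e^{-y^2}\le\gamma_{12}$, it follows that $g_{12}(g_{13}-g_{23})\le2\sqrt\rho\,(\gamma_{12}+\gamma_{23})$. The first term is therefore at most $2k(a)k(b)\sqrt{a/b}\,(\gamma_{12}+\gamma_{23})$. Integrate out the point that does not appear in $\gamma$, using

$$
\int_a^\infty k(b)\sqrt{a/b}\,db\le2,\qquad\int_0^bk(a)\sqrt{a/b}\,da\le2 .
$$

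We conclude that $T^{-1}\int H^2dm\lesssim1+\sum_{i,j\in\{1,2\}}Z_{ij}$, where

$$
Z_{ij}=\frac1T\iint_{0<t'<t<T}k(t-t')\Big[1-e^{-|\mathbf r_i(t)-\mathbf r_j(t')|^2/(t-t')}\Big]dt\,dt' .
$$

By Eq. (8), $Z_{12}+Z_{21}\le2(L-\bar C)+O(1)$.

To bound $Z_{11}$, apply the triangle inequality through the point $\mathbf r_2(t'')$, and average $t''$ over the middle third of $[t',t]$. Replacing the lag $s=t-t'$ by a shorter lag $s'$ increases both $k$ and the bracket. Since $\int_{3s'/2}^{3s'}3\,ds/s=3\ln2$, we get $Z_{11}\le6\ln2\,(Z_{12}+Z_{21})$. The same bound holds for $Z_{22}$, and Eq. (12) follows. ∎

Put $u=\min(\bar C,L-\bar C)$, so that $V\le u\le2V$. Trivially $\Delta\le2u$. For $u\ge1$, Eqs. (4) and (12) give $\Delta\lesssim\sqrt u$. This proves the upper bound in Eq. (5).

### Brownian trainer: the lower bound in Eq. (5)

Let $S=e^n$ with $1\le S\le1/\lambda$, and let $T=3S$. Particle 2 follows a planar Brownian path $W$ with $W(0)=0$ and $\mathbb E|W(t)|^2=t$. For $S\le t\le2S$, define

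$$
U(t)=\int_1^S\frac{ds}{s}\Big[e^{-|W(t)-W(t-s)|^2/s}-e^{-|W(t)-W(t+s)|^2/s}\Big].
$$

Particle 1 is at $W(t)$ when $S\le t\le2S$ and $U(t)>0$. At all other times it is at the origin. We have

$$
\tilde C_{12}-\tilde C_{21}=\frac1T\int_0^T\Phi(\mathbf r_1(t),t)\,dt,\qquad
\Phi(x,t)=\int_0^T\operatorname{sgn}(t-t')\,\tilde G(x-W(t'),|t-t'|)\,dt' .
$$

The time spent at the origin contributes $O(1)$ in expectation. Indeed, $\mathbb E\,e^{-|W(t')|^2/s}=s/(s+t')$, so

$$
\frac1T\int_0^T\mathbb E|\Phi(0,t)|\,dt\le\frac1T\int_0^T\!\!\int_0^T\frac{dt\,dt'}{\max(t,t')}=2 .
$$

Also $\Phi(W(t),t)=U(t)+O(1)$ for $S\le t\le 2S$. This is because lags outside $[1,S]$ contribute $O(1)$, and $|k(s)-1/s|\le s^{-2}+\lambda$. The law of $U(t)$ does not depend on $t$, and therefore

$$
\mathbb E(\tilde C_{12}-\tilde C_{21})=\tfrac13\,\mathbb E\max(U,0)+O(1).
$$

The two terms of $U$ are independent copies of $\int_0^ne^{-|O(y)|^2}dy$, where $O(y)=e^{-y/2}W(e^y)$ is a stationary Ornstein–Uhlenbeck process. A Gaussian integral gives the autocovariance of the integrand as $(4-e^{-|y|})^{-1}-1/4$. Its integral over $\mathbb R$ is $\frac12\ln\frac43$.

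We use the Kipnis–Varadhan theorem [19]. It states that, for a stationary, ergodic, reversible Markov process, the time integral of a centered square-integrable observable with integrable autocovariance obeys the central limit theorem. The limiting variance is the integrated autocovariance. Hence $U/\sqrt n$ converges in law to a centered Gaussian of variance $\ln\frac43$. By Fatou's lemma, for $n$ above a universal constant,

$$
\mathbb E(\tilde C_{12}-\tilde C_{21})\gtrsim\sqrt n .
\tag{13}
$$

A single session has exposures at most $n+O(1)$. We may also repeat the session periodically in the same place. The additional pairs with lag $s<T$ then contribute at most $\int_0^Tk(s)(s/T)\,ds\le1$. For $s>T$, the Gaussian factor has expectation at least $1-4T/s$. Each expected exposure thus increases by

$$
\int_T^\infty k+O(1)=L-n+O(1).
$$

In view of Eq. (8), we have two points of $\mathcal W_2$ with asymmetry $\gtrsim\sqrt n$. One has strength at most $n+O(1)$, and the other has strength at least $L-n-O(1)$.

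Suppose that $u$ exceeds a large universal constant $u_0$, and take $n=u/2$. If $\bar C=u$, mix the first point with $(L,L)$ to obtain strength $\bar C$. If $\bar C=L-u$, mix the second point with $(0,0)$. In both cases the Brownian point has weight at least $1/2$, so $\Delta\gtrsim\sqrt u$.

The function $\Delta$ is concave and nonnegative. If $L>2u_0$, this gives $\Delta\gtrsim u$ for $u\le u_0$. If $L\le2u_0$, the convoy with $\theta=\min(1,1/\lambda)$ gives $\max\Delta\gtrsim\min(1,L)$. Concavity then gives $\Delta\ge(u/L)\max\Delta\gtrsim u$. This completes the proof of Result 2. ∎

### Speed limit: proof of Result 3

In our units $\mathrm{Pe}=2v/\sqrt\lambda$.

*Upper bound.* Result 2 gives the bound $O(\sqrt L)$. This suffices if $v\ge1$, since then $\ln\mathrm{Pe}\gtrsim L$.

For $v<1$, write $k=k'+k''$ with $k'(s)=e^{-\lambda s}/(v^{-2}+s)$. After a change of units, $k'$ defines a kernel of the form $\tilde G$ whose exposures are $O(\ln\mathrm{Pe})$. By the proof of Eq. (4), its asymmetry is $O(\sqrt{\ln\mathrm{Pe}})$.

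For $k''$, note that $\mathbf r_1(t)-\mathbf r_2(t-s)$ and $\mathbf r_1(t-s)-\mathbf r_2(t)$ differ by at most $2vs$. The Gaussian factor has Lipschitz constant at most $s^{-1/2}$. The asymmetry due to $k''$ is therefore at most

$$
\int_0^\infty\frac{v^{-2}}{s(v^{-2}+s)}\,2v\sqrt s\,ds=2\pi .
$$

*Lower bound.* Choose the largest integer $S$ with $n=\ln S\le\frac12\min(L,\ln\mathrm{Pe})$. Enlarge the unit of length, keeping $4D=1$, so that $\lambda=1/S$. The true source radius is now at most 1. We work first with the kernel $\tilde G$ of these new units.

By Doob's inequality, the Brownian session leaves the disc of radius $\sqrt{3nS}$ with probability at most $1/n$. Its exposures are $O(n)$. So by Eq. (13), some realization stays in that disc and has asymmetry $\gtrsim\sqrt n$. We modify it in three steps, each of which changes the expected exposures by $O(1)$.

1. Divide time into unit slots. In each slot, freeze the configuration of an independent, uniformly chosen instant of that slot. In expectation this only changes lags by at most 2, and $|\partial_s\tilde G|\lesssim s^{-2}$.
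2. Repeat the session periodically. Use the last fraction $1/n$ of each slot to move in straight lines to the next configuration. These changes cost $O(1)$ because $\lambda T=3$ and $\int k=O(n)$.
3. Translate the whole path of particle 1 by a uniform random vector in the unit disc. The expected true kernel is then $G$ for a variable $Y$ with $|Y|\le2$ and density at most $1/\pi$, so Eq. (8) applies.

Some outcome has true asymmetry $\gtrsim\sqrt n$. Its speeds are at most $2n\sqrt{3nS}$, which corresponds to a Péclet number $4\sqrt3\,n^{3/2}S\le S^2\le\mathrm{Pe}$. ∎

### The limiting polytope: proof of Result 4

Holding the blocks of a partition at distant points gives the vertices of $LP_N$. Convexity gives the inclusion.

For the converse, constants may depend on $N$. Put $J=\lceil L/\ln4\rceil$ and $n=\lceil\log_2(J+1)\rceil$. At a cost $O(1)$, replace $G$ by $\sum_{p=0}^{J-1}G_p$, where

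$$
G_p=s^{-1}e^{-|x|^2/s}\,\mathbf 1_{4^p\le s<4^{p+1}} .
$$

For each $p$, let $R$ denote cells of generation $p+n$ and $Q$ cells of generation $p-n$. Let $I$ denote the time slabs of the latter grid, of duration $h=4^{p-n}$.

Discard pairs that lie in different cells $R$. By Eq. (9), some grid makes the total cost $O(J2^{-n})$. Next replace $G_p$ by its infimum $F(Q,Q')$ on $Q\times Q'$. This changes it by $O(4^{-p}2^{-n})$, except for lags within $2h$ of the two ends of the band. The total cost is again $O(J2^{-n})$.

Write $f_i(R)=\mu_i(R)/m(R)$, omitting empty cells, and define

$$
\epsilon_p=\frac1T\sum_i\sum_R\sum_{Q\subset R}\big|\mu_i(Q)-f_i(R)\,m(Q)\big| .
$$

The ratios $f_i$ form a martingale in $L^2(m)$ as the grid is refined, with squared norm at most $T$. Each martingale increment enters at most $2n$ of the $\epsilon_p$. Orthogonality and Cauchy–Schwarz give $\sum_p\epsilon_p=O(\sqrt{nJ})$.

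We have $F(Q,Q')\le\kappa(I,I')$, where $\kappa$ is the infimum of $s^{-1}\mathbf 1_{4^p\le s<4^{p+1}}$ over the corresponding pair of slabs. The row and column sums of $\kappa$ are at most $(\ln4)/h$. We may therefore replace $\mu_i(Q)$ by $f_i(R)m(Q)$ at a cost $O(\epsilon_p)$. Schur's test also gives

$$
\sum_{Q,Q'\subset R}F(Q,Q')\,m(Q)\,m(Q')=\pi_R\,\frac{\ln4}{h}\sum_Im(R\cap I)^2
$$

for some $\pi_R\in[0,1]$. Now replace $f_i(R)m(R\cap I)$ by $\mu_i(R\cap I)$, again at a cost $O(\epsilon_p)$. The contribution of $G_p$ to $C_{ij}$ has become $\ln4$ times

$$
\frac1{Th}\sum_{I,R}\pi_R\,\mu_i(R\cap I)\,\mu_j(R\cap I).
\tag{14}
$$

This matrix belongs to $P_N$. To see this, choose a slab $I$ with probability $h_I/T$, where $h_I=|I\cap[0,T]|$. Let each particle independently choose $R$ with probability $\mu_i(R\cap I)/h_I$. With probability $\pi_Rh_I/h$, merge the particles that chose $R$ into one block, and otherwise leave them as singletons. Then (14) is the probability that $i$ and $j$ share a block.

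Summing over $p$ places $C$ within $O(1+J2^{-n}+\sqrt{nJ})=O(\sqrt{L\ln L})$ of $LP_N$. ∎

### Capacity: proof of Result 5

*Lower bound.* Let $X$ be antisymmetric. For random signs $y_j$, Khintchine's inequality gives

$$
\mathbb E\sum_i|(Xy)_i|\gtrsim\sum_i\Big(\sum_jX_{ij}^2\Big)^{1/2}\ge N^{-1/2}\sum_{i,j}|X_{ij}| .
$$

So there are sign vectors $x,y$ with $x^{\mathsf T}Xy\gtrsim N^{-1/2}\sum|X_{ij}|$. Sort the indices into four classes according to $(x_i,y_i)$. Each diagonal block of $X$ sums to zero. Hence two disjoint sets $I,I'$ satisfy $\sum_{I\times I'}X_{ij}\gtrsim N^{-1/2}\sum|X_{ij}|$.

Move all of $I$ as particle 1 and all of $I'$ as particle 2, in a pair protocol with asymmetry $\gtrsim\sqrt L$. Keep the other particles far away. Then

$$
\sum_{i<j}X_{ij}(C_{ij}-C_{ji})\gtrsim\sqrt{L/N}\,\sum_{i<j}|X_{ij}| .
$$

The set of matrices $C-C^{\mathsf T}$ is compact and convex. Comparing support functions shows that it contains a cube of half-side $\gtrsim\sqrt{L/N}$.

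*Choice of a hard target.* Let $X$ be antisymmetric with independent random signs above the diagonal. For unit vectors $x,y$, Hoeffding's inequality gives $\Pr(x^{\mathsf T}Xy>t)\le e^{-t^2/2}$.

The norm of an $l\times l$ submatrix is at most twice the maximum of this form over $1/4$-nets of the two spheres. Over all such submatrices, this involves at most $(9eN/l)^{2l}$ pairs of vectors. Take $t^2=6l\ln(9eN/l)$. The failure probabilities sum to at most $\sum_l(9e)^{-l}<1$. We may thus fix $X$ so that every $l\times l$ submatrix has norm $O((Nl)^{1/4})$.

If $P$ is diagonal with entries in $[0,1]$ and trace $\nu$, it follows that

$$
\|P^{1/2}XP^{1/2}\|\lesssim(N\nu)^{1/4}.
\tag{15}
$$

For $\nu<1$, this follows from the Frobenius norm. For $\nu\ge1$, note that $\|P^{1/2}XP'^{1/2}\|^2$ is convex in each of $P$ and $P'$. It is therefore enough to check coordinate projections of rank at most $\lceil\nu\rceil$.

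*Upper bound.* We show that $|\sum_{i,j}X_{ij}C_{ij}|\lesssim N^{3/2}\sqrt L$ for every protocol. Applied to $C-C^{\mathsf T}=\varepsilon X$, this gives $\varepsilon\binom N2\lesssim N^{3/2}\sqrt L$, as required. By Eq. (8) and $\|X\|\lesssim\sqrt N$, it suffices to treat $\tilde C$.

Fix a cell $R$ of generation $p$, and omit particles with $\mu_i(R)=0$. By Eq. (11), $F_R$ has an expansion in the Fourier modes $e_\xi$ of $R$,

$$
F_R(z,z')=\sum_{\xi,\eta}c_{\xi\eta}\,e_\xi(z)\,e_\eta(z'),\qquad\sum_{\xi,\eta}|c_{\xi\eta}|\,(1+|\xi|+|\eta|)\lesssim w_p4^{-p}.
$$

Let $\bar e_\xi$ be the $m$-average of $e_\xi$ over $R$, and let $\bar e_\xi+\delta_i^\xi$ be its $\mu_i$-average. Put $\beta_i(Q)=\sqrt{\mu_i(Q)m(Q)}$ and

$$
h_{i,n}^2=1-\sum_Q\frac{\beta_i(Q)}{\beta_i(R)},\qquad h_i^2=\sum_{n\ge1}2^{-n}h_{i,n}^2,
$$

where $Q$ runs over the subcells of $R$ of generation $p-n$. On these subcells, the normalized measures $\mu_i$ and $m$ have $\ell^1$ distance at most $\sqrt8\,h_{i,n}$. The mode $e_\xi$ is a constant plus a sum of step functions on these subcells, of sizes $O(|\xi|2^{-n})$. Hence $|\delta_i^\xi|\lesssim|\xi|\,h_i$.

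The pair $(\xi,\eta)$ enters $\sum X_{ij}\iint F_R\,d\mu_i\,d\mu_j$ through

$$
\sum_{i,j}X_{ij}\,\mu_i(R)\,\mu_j(R)\big[\delta_i^\xi(\bar e_\eta+\delta_j^\eta)+\bar e_\xi\,\delta_j^\eta\big],
$$

because the term $\bar e_\xi\bar e_\eta$ cancels by antisymmetry. All averages of modes have modulus at most 1. Apply Eq. (15) with $P_{ii}=4^{-p}\mu_i(R)$ and $\nu=4^{-p}m(R)$. The contribution of $R$ is then

$$
\lesssim w_p\sqrt{m(R)}\,\Big(\sqrt{N\nu}\sum_i\mu_i(R)h_i^2\Big)^{1/2}
\le w_p\sqrt{m(R)}\,\Big(\sqrt N\sum_i\beta_i(R)h_i^2\Big)^{1/2},
$$

since $\sqrt\nu\,\mu_i(R)\le\beta_i(R)$.

The sum of $\beta_i$ over a generation is monotone in $p$ and at most $\sqrt N\,T$. Telescoping as in the proof of Eq. (4) gives $\sum_{p,R}\beta_i(R)h_i^2\le2\sqrt N\,T$. By Eq. (10) and Cauchy–Schwarz,

$$
T\Big|\sum_{i,j}X_{ij}\tilde C_{ij}\Big|\lesssim\Big(NT\sum_pw_p^2\Big)^{1/2}\big(N^2T\big)^{1/2}\lesssim TN^{3/2}\sqrt L .\qquad∎
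$$
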